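# Gaussian Priors That Make Myopic Bayesian Optimization Consistent in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $d$ we construct a Gaussian prior with full support on $C([0,1]^d)$ that has the following property. Let any continuous function be observed without noise, each site being an exact minimizer of the expected posterior variance of the maximum. Then the sites become dense, the posterior mean converges uniformly to the function, and the posterior distribution of the maximum converges to a point mass at the true maximum. The same holds for expected improvement started at a prescribed vertex, and the cube may be replaced by any compact polyhedron without isolated points. Density alone does not explain the result: under the same prior, another ordering of the same sites is inconsistent. The prior is nonstationary and is built for the purpose.

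**Key words.** Bayesian optimization, consistency, Gaussian random fields, expected improvement.

An optimizer who models an objective function as a random field usually has no reason to believe that the function was drawn from that field. It therefore matters whether a Bayesian algorithm reaches the right answer for every continuous function, and not merely for almost every sample path. Calvin (1993) raised this question for the algorithm that minimizes, one step ahead, the expected posterior variance of the maximum. He answered it positively for Brownian motion on an interval. His argument uses the distribution of the maximum of a Brownian bridge, and he left the multivariate case open, remarking that it seemed to need a corresponding formula for a random field.

Later convergence theorems cover several variables, but only for almost every sample path or for functions in the reproducing kernel Hilbert space of the prior (Vazquez and Bect, 2010a; Bull, 2011; Bect, Bachoc and Ginsbourger, 2019). Locatelli (1997) treats expected improvement for arbitrary continuous functions, again with Brownian motion on an interval. Yarotsky (2013) shows that expected improvement can fail under very smooth priors.

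The difficulty is that the posterior mean can amplify bounded data. Vazquez and Bect (2010b) show that its convergence for all continuous functions depends on a bound for the Lebesgue constants. Such bounds are available for certain kernels at quasi-uniform sites (Hangelbroek, Narcowich and Ward, 2010), but an optimization algorithm need not spread its sites evenly. We know of no earlier Gaussian prior in two or more variables under which either algorithm has been proved consistent for all continuous functions.

We construct such a prior in every dimension. No formula for the distribution of the maximum is used. Instead we show that, whatever the data, the algorithm chooses a site that keeps the posterior mean a convex combination of the observed values, although it is free to search the whole domain.

Section 1 fixes notation and Section 2 constructs the prior. Section 3 locates the myopic choices. Section 4 proves consistency and shows by example that the order of the observations matters.

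## 1. Notation

Let $X$ be a nonempty union of closed faces of $[0,1]^d$, each of positive dimension, and fix a vertex $o\in X$. The main case is $X=[0,1]^d$. Every compact polyhedron without isolated points is homeomorphic to such a set. Indeed, if a triangulation has vertices $1,\dots,d$, take the points whose largest coordinate is 1 and whose nonzero coordinates index a simplex. Our conclusions are invariant under homeomorphisms.

Distances are measured in the maximum norm. For $v\in C(X)$ we write $\|v\|$ for the uniform norm, $v^*$ for the maximum, and
$$\operatorname{osc}(v,h)=\sup\{|v(x)-v(x')|:|x-x'|\le h\}.$$
The letter $C$ denotes positive constants that depend only on $d$.

The objective is a fixed $f\in C(X)$, and the prior is the law of a continuous Gaussian field $W$. The posterior after $n$ observations is the usual Gaussian conditional law given $W(t_i)=f(t_i)$, $i\le n$. Let $m_n$ be its mean and $P_n^f$ the posterior law of $W^*$.

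The *myopic algorithm* chooses $t_{n+1}$ to maximize, over all $t\in X$, the gain
$$G(t)=\operatorname{Var}\big(E(W^*\mid W(t))\big),\tag{1}$$
computed under the current posterior. This is equivalent to minimizing the expected next posterior variance of $W^*$. The *expected improvement algorithm* takes $t_1=o$ and then maximizes
$$\mathrm{EI}(t)=E(W(t)-M)^+,$$
where $M$ is the largest value observed so far. Ties may be broken arbitrarily.

We use three standard facts about standard normal variables.

* If $\Psi$ is a square integrable function of independent $\xi_1,\xi_2,\dots$, Lipschitz in each, then $\operatorname{Var}\Psi\le\sum_iE(\partial_i\Psi)^2$. This is the Poincaré inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3).
* If $\xi,\xi'$ are jointly normal with correlation $\theta$, then $\operatorname{Var}E(\Psi(\xi)\mid\xi')\le\theta^2\operatorname{Var}\Psi(\xi)$ (Gebelein, 1941).
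* In the Orlicz norm $\inf\{s>0:E\exp(Y^2/s^2)\le2\}$, the variable $Y=\max_{i\le N}|\xi_i|$ has norm at most $C\sqrt{\log(1+N)}$ (van der Vaart and Wellner, 1996, Lemma 2.2.2).

## 2. The Prior

The prior is a series with independent coefficients, in the manner of Lévy's construction of Brownian motion. Its basis comes from peaked partitions of unity, an idea found in Michael and Pełczyński (1967). The covering by $d+1$ families of disjoint boxes is familiar from dimension theory.

Put $\alpha_k=8^{-k-1}$ and $\gamma=\alpha_d/2$. Let $p$ be a large integer, depending only on $d$. Set $h_0=1$ and, for $l\ge1$ and $j\ge0$,
$$r_l=2^{-l^2},\qquad \kappa_l=\Big(\frac{r_l}{d+2}\Big)^l,\qquad h_l=2^{-2^{pl^3}},\qquad \varepsilon_l=h_l^{\kappa_l^2/32},\qquad a_j=2^{-2pj^4}.$$
Write $l(j)=\lceil j/(d+1)\rceil$. For large $p$,
$$h_l^{1/2}\le\gamma r_lh_{l-1}/2\quad(l\ge1),\tag{2}$$
$$\sum_{j>m}\frac{a_j}{\kappa_{l(j)}}\sqrt{\log(1/h_{l(j)})}\le2^{1-p}a_m\quad(m\ge0).\tag{3}$$
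For (3), the multiplier of $a_j$ is at most $2^{pj^3}$, while $a_j\le2^{-2pj^3}a_{j-1}$. Also $\varepsilon_l\le2^{-2^{pl^3/2}}$ for large $p$, so
$$\sup_{l\ge1}\ a_{(d+1)(l+1)}^{-4}\sum_{i\ge l}\varepsilon_i\longrightarrow0\quad\text{as }p\to\infty.\tag{4}$$

The only *node* of level 0 is $o$. For $l\ge1$, the set $I_l$ of nodes of level $l$ consists of the points of $X\cap(h_l/2)\mathbb Z^d$ that are not nodes of lower level. The nodes are dense in $X$.

Call a coordinate of $z\in I_l$ *even* if it belongs to $h_l\mathbb Z$, and *odd* otherwise. If $z$ has $k$ odd coordinates, its *rank* is
$$j(z)=(d+1)(l-1)+k+1.$$
Let $O_z\subset\mathbb R^d$ be the open box centered at $z$ with half-width $\alpha_kh_l$ in the even coordinates and $(\frac12-2\alpha_k)h_l$ in the odd ones. Put $j(o)=0$ and $O_o=\mathbb R^d$. The *cell* of $z$ is $Q_z=X\cap\overline{O_z}$. We write $l(z)$ for the level of $z$ and $a_z$ for $a_{j(z)}$.

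The *pattern* of $z$ is
$$\mathcal P(z)=\{u:l(u)<l(z),\ z\in O_u\}.$$
Define a partial order on the nodes by
$$y\prec z\quad\text{if}\quad j(y)<j(z)\ \text{ and }\ \mathcal P(y)\subset\mathcal P(z).$$

LEMMA 1. *Let $l\ge1$ and $z\in I_l$.*

(a) *$Q_z$ is at distance at least $\gamma h_l$ from every other node of level at most $l$, and from the complement of $O_u$ for every $u\in\mathcal P(z)$. If $l(u)<l$ and $Q_z$ meets $Q_u$, then $z\in Q_u$.*

(b) *Distinct nodes of equal rank have disjoint cells. If $Q_y$ meets $Q_z$ and $j(y)<j(z)$, then $y\prec z$.*

(c) *Each $x\in X$ is either at distance at least $\gamma h_l$ from the complement of $O_u$ for some $u\in I_l$, or within $h_l/4$ of a node of lower level.*

(d) *At least $h_l^{-1/2}$ nodes have the same rank and pattern as $z$. We call them the twins of $z$.*

*Proof.* (a) Nodes of level at most $l$ lie in $(h_l/2)\mathbb Z^d$. The sides of lower level boxes have endpoints in $h_l\mathbb Z$. The half-widths of $O_z$ are at most $(\frac12-2\alpha_d)h_l$. All three assertions follow.

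(b) If $l(y)<l$, then (a) gives $z\in Q_y\subset O_u$ for all $u\in\mathcal P(y)$, so $y\prec z$.

Suppose next that $y,z\in I_l$ have $k\le k'$ odd coordinates respectively, and that their cells meet. Since $\alpha_{k'}<2\alpha_k$, a coordinate that is odd for $y$ is odd for $z$. Coordinates of equal parity must agree. Thus $y=z$ if $k=k'$. Otherwise $z$ is obtained by moving some even coordinates of $y$ by $h_l/2$. Such a move cannot leave an open interval with endpoints in $h_l\mathbb Z$, so $\mathcal P(y)\subset\mathcal P(z)$.

(c) Arrange the numbers $\operatorname{dist}(x_i,h_l\mathbb Z)/h_l$ as $\delta_1\ge\dots\ge\delta_d$. Let $k$ be the largest index with $\delta_k\ge4\alpha_k$, or 0 if there is none. The remaining $\delta_i$ are less than $\alpha_k/2$. Round the $k$ leading coordinates of $x$ to the nearest odd value and the others to the nearest even value.

The resulting point $u$ lies in every face that contains $x$. If $u\in I_l$, the first alternative holds. Otherwise $u$ is a node of lower level, $k=0$, and the second holds.

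(d) An endpoint of a side of a box of level $i\ge1$ is at distance $\alpha_kh_i$ or $2\alpha_kh_i$ from $h_i\mathbb Z$, whereas endpoints from lower levels lie in $h_i\mathbb Z$. Hence distinct intervals occurring as sides have no common endpoint, and neither 0 nor 1 is an endpoint.

Let $H=\alpha_dh_{l-1}$. All endpoints and node coordinates of levels below $l$ lie in $H\mathbb Z$. Choose one of the faces forming $X$ that contains $z$. For each free coordinate $i$ of that face, choose an interval $(nH,(n+1)H)\subset[0,1]$ whose closure contains $z_i$. If $z_i$ is an endpoint of a lower level side, take the interval outside that side.

As the free coordinates range over these intervals, the point stays in exactly those lower level boxes that contain $z$. Among these points are at least $H/h_l-1$ nodes of level $l$ with the same parities as $z$. By (2) this number is at least $h_l^{-1/2}$. ■

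Let $\omega$ be the continuous nondecreasing function with $\omega(0)=0$ that equals $r_l$ on $[\gamma h_l,h_l]$ for each $l\ge1$, is linear between these intervals, and is constant beyond $h_1$. By (2), it varies by at most $2r_{L+1}$ on any interval of length $h_{L+1}$. For $z\in I_l$, $l\ge1$, set
$$s_z(x)=\omega(\operatorname{dist}(x,O_z^c)),\qquad \bar s_l(x)=\omega(\operatorname{dist}(x,I_l)),$$
$$\lambda_z=\frac{s_z}{\bar s_l+\sum_{u\in I_l}s_u},\qquad \Lambda_l=\sum_{z\in I_l}\lambda_z .$$
Put $\lambda_o=1$.

Each term of the denominator is at most $r_l$, and at most $d+2$ terms are nonzero at any point. Within $\gamma h_l$ of a node $z\in I_l$ we have $s_z=r_l$. Away from these neighborhoods we have $\bar s_l=r_l$. Thus the denominator lies between $r_l$ and $(d+2)r_l$. Using Lemma 1(a), we also get $\lambda_z(z)=1$ and
$$1-\Lambda_l+\lambda_z\ge1/(d+2)\quad\text{on }Q_z.\tag{5}$$
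By Lemma 1(c),
$$\Lambda_l(x)\ge\tfrac12\quad\text{unless $x$ is within $h_l/4$ of a node of lower level.}\tag{6}$$

Suppose that $v'=(1-\Lambda_l)v+\sum_{z\in I_l}\beta_z\lambda_z$, where $\|v\|\le R$ and $|\beta_z|\le R$. The bounds on $\omega$ and on the denominator give
$$\operatorname{osc}(v',h_{L+1})\le\operatorname{osc}(v,h_{L+1})+CR\,r_{L+1}/r_l\quad(L\ge l).\tag{7}$$
Note that $\sum_{l\le L}r_{L+1}/r_l\le4^{-L}$. Define averaging operators
$$T_lv=(1-\Lambda_l)v+\sum_{z\in I_l}v(z)\lambda_z .$$

LEMMA 2. *For $v\in C(X)$ and $l\ge0$, the uniform limit $U_lv=\lim_LT_L\cdots T_{l+1}v$ exists. It agrees with $v$ at nodes of level at most $l$. If $l(z)\le l$, then $U_l$ preserves constant upper and lower bounds on $Q_z$, and also on $X\setminus O_z$.*

*Proof.* Let $v^L=T_L\cdots T_{l+1}v$. By (7),
$$\|v^{L+1}-v^L\|\le\operatorname{osc}(v^L,h_{L+1})\le\operatorname{osc}(v,h_{L+1})+C\|v\|4^{-L}.$$
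This is summable for Lipschitz $v$. The operators have norm one, so convergence extends to all of $C(X)$. The remaining assertions hold for each $T_L$, $L>l$, by Lemma 1(a), and pass to the limit. ■

Put $\psi_z=U_{l(z)}\lambda_z$. Then $0\le\psi_z\le1$, $\psi_z(z)=1$, and $\psi_z$ vanishes off $O_z$. At each point at most one $\psi_z$ of each rank is nonzero. **The prior** is the law of
$$W=\sum_za_z\xi_z\psi_z,\tag{8}$$
where the $\xi_z$ are independent standard normal variables. There are at most $(3/h_l)^d$ nodes of level $l$, so (3) shows that the series converges uniformly almost surely.

Consider any series $v=\sum_zc_z\psi_z$ with $\sum_j\max_{j(z)=j}|c_z|<\infty$. Its *stages* are $v_0=c_o$ and $v_l=T_lv_{l-1}+\sum_{z\in I_l}c_z\lambda_z$. Since $U_{l-1}=U_lT_l$,
$$v=U_lv_l+\sum_{l(u)>l}c_u\psi_u.\tag{9}$$
For $z\in I_l$, $l\ge1$, call $b(z)=v_{l-1}(z)$ the *base value*. Then $v(z)=b(z)+c_z$, and
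$$v_l=(1-\Lambda_l)v_{l-1}+\sum_{z\in I_l}v(z)\lambda_z=\sum_{l(u)\le l}v(u)\,\lambda_u\prod_{l(u)<i\le l}(1-\Lambda_i).\tag{10}$$
Hence $b(z)$ is a fixed convex combination of the values $v(u)$, $u\in\mathcal P(z)$. Induction on the level gives a *maximum principle*: every value of $v$ lies between the infimum and the supremum of its values at $o$ and at the nodes with $c_z\ne0$.

LEMMA 3. (a) *If $z\in I_l$, $l\ge1$, then $\psi_z+\sum_{u\in I_{l+1}}\psi_u\ge\frac12$ on $Q_z$.*

(b) *If $t\in Q_y$ and $t\ne y$, then $\psi_u(t)>0$ for some node $u$ of higher level than $y$.*

*Proof.* (a) Let $x\in Q_z$. If $\Lambda_{l+1}(x)<\frac12$, then (6) and Lemma 1(a) put $x$ within $h_{l+1}$ of $z$, where $\lambda_z\ge\frac12$. Thus on $Q_z$,
$$T_{l+1}\lambda_z+\Lambda_{l+1}\ge(1-\Lambda_{l+1})\lambda_z+\Lambda_{l+1}\ge\tfrac12 .$$
Now apply $U_{l+1}$.

(b) Let $l$ be the first level above $l(y)$ with $|t-y|>h_l/4$. No other node of level below $l$ is within $h_l/4$ of $t$. For $l=l(y)+1$ this follows from Lemma 1(a), or is trivial if $y=o$. For larger $l$ it follows from $|t-y|\le h_{l-1}/4$. By Lemma 1(c), $t$ lies in a cell of level $l$, and (a) applies. ■

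The next inequality says that a cell can contain a nearly maximal value only if certain other nodes have nearly maximal base values. Its error terms do not involve the coefficients of lower rank, which may be arbitrarily large.

LEMMA 4. *Let $v$ be a series as above. Let $z\in I_l$, $l\ge1$, and let $y\ne o$ satisfy $\mathcal P(y)\subset\mathcal P(z)$. For $x\in Q_z$,*
$$v^*-v(x)\ge\kappa_l\,(v^*-b(y))-|c_z|-\sum_{l(u)>l}|c_u|\psi_u(x).$$

*Proof.* Put $S=\sum_{u\in\mathcal P(z)}(v^*-v(u))$. Then $v^*-b(y)\le S$.

On $Q_z$, Lemma 1(a) shows that $\lambda_u\ge r_l/(d+2)$ for $u\in\mathcal P(z)$, and that $1-\Lambda_i\ge r_l/(d+2)$ for $1\le i<l$. The last expression in (10) therefore gives
$$v^*-v_{l-1}\ge(d+2)\kappa_lS\quad\text{on }Q_z.$$
Dropping nonnegative terms from the first expression in (10) and using (5), we obtain on $Q_z$
$$v^*-v_l\ge(1-\Lambda_l)(v^*-v_{l-1})+\lambda_z\,(v^*-v_{l-1}(z)-c_z)\ge\kappa_lS-|c_z|.$$
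Apply $U_l$ and use (9). ■

Call a finite set $D$ of nodes *admissible* if $y\prec z\in D$ implies $y\in D$. A node $y\notin D$ is *available* if $D\cup\{y\}$ is also admissible.

By Lemma 1(b), $u\in\mathcal P(z)$ implies $u\prec z$. So on an admissible set the values and the coefficients of a series determine each other by a triangular linear map. Let $\Pi_Df$ be the series that agrees with $f$ on $D$ and has zero coefficients off $D$. The posterior given $W=f$ on $D$ is then the law of
$$W=\Pi_Df+\sum_{u\notin D}a_u\xi_u\psi_u.\tag{11}$$

LEMMA 5. *If $D$ is admissible and nonempty, then $\min_Df\le\Pi_Df\le\max_Df$. If admissible sets $D_n$ increase to the set of all nodes, then $\|\Pi_{D_n}f-f\|\to0$ for every $f\in C(X)$. The prior has full support.*

*Proof.* The first assertion is the maximum principle. It gives $\|\Pi_D\|=1$, so for the second we may assume that $f$ has a Lipschitz constant $K$.

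Let $D$ contain all nodes of level at most $L$. Let $v_l$ be the stages of $\Pi_Df$ and put $\delta_l=\|v_l-f\|$. For $1\le l\le L$, (10) gives
$$|v_l-f|\le(1-\Lambda_l)|v_{l-1}-f|+Kh_l.$$
A point where $\Lambda_l<\frac12$ is within $h_l$ of a node at which $v_{l-1}=f$. There $|v_{l-1}-f|\le C\|f\|4^{-l}+Kh_l$, by (7). Hence
$$\delta_l\le\tfrac12\delta_{l-1}+2Kh_l+C\|f\|4^{-l}\quad(1\le l\le L).$$
For $l>L$, each node value of level $l$ is either $f(z)$ or $v_{l-1}(z)$, so $\delta_l\le\delta_{l-1}+Kh_l$. The stages converge to $\Pi_Df$. Thus $\|\Pi_Df-f\|\to0$ as $L\to\infty$, uniformly in $D$.

Finally, the support of (8) contains every finite combination of the $\psi_z$, and we have just shown that these are dense. ■

## 3. Myopic Algorithms

Throughout this section $D$ is admissible, the data on $D$ are arbitrary, and probabilities refer to (11). We repeatedly use the following consequence of Lemma 1(b):
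$$\text{if }y\notin D,\ \ j(u)>j(y)\ \text{ and }\ Q_u\cap Q_y\ne\emptyset,\quad\text{then }u\notin D.\tag{12}$$

Let $R_j$ be the largest $|\xi_u|$ among nodes $u\notin D$ of rank $j$, or zero if there are none. Put
$$B_m=\frac2{a_m}\sum_{j>m}\frac{a_jR_j}{\kappa_{l(j)}}.$$
By (3), the Orlicz norm of $B_m$ is at most $C2^{-p}$. For large $p$ we therefore have
$$E\exp(2B_m^2)\le2,\qquad P(B_m\le1)\ge\tfrac12.\tag{13}$$
The sum of the unobserved terms of rank above $m$ has norm at most $a_mB_m/2$.

For $y\notin D$ define
$$\Gamma(y)=\operatorname{Var}E(W^*\mid\xi_y).$$
This is the gain from learning one coefficient exactly. We have $\Gamma(y)\le a_y^2$, and $G(y)=\Gamma(y)$ when $y$ is available. Let $\mathcal G_y$ be the $\sigma$-field generated by $\xi_y$ and the unobserved coefficients of higher rank. Write $\partial_zW^*$ for the right derivative of $W^*$ with respect to $\xi_z$.

LEMMA 6. *For $y\notin D$ we have $\Gamma(y)>0$. If $y\prec z$, then*
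$$E\big[E(\partial_zW^*\mid\mathcal G_y)^2\big]\le C\varepsilon_{l(z)}\,\Gamma(y).\tag{14}$$

*Proof.* Let $m=j(y)$, and suppose first that $y\ne o$.

*A lower bound for $\Gamma(y)$.* Let $W^\eta$ be obtained from $W$ by setting $\xi_y=\eta$ and deleting all unobserved terms of rank above $m$. Define
$$A=(W^0)^*-b(y),\qquad q(s)=P(A\le a_ms).$$
The base value $b(y)$ is the same for $W$ and all the $W^\eta$. The variable $A$ is independent of $\mathcal G_y$.

Let $s\ge0$. The event $\{A\le a_ms,\ B_m\le1\}$ does not involve $\xi_y$ and has probability at least $q(s)/2$. On this event,
$$W^*\le b(y)+a_m(s+1)\ \text{ if }\xi_y=0,\qquad W^*\ge W(y)=b(y)+a_m(s+2)\ \text{ if }\xi_y=s+2.$$
Since $W^*$ is nondecreasing in $\xi_y$, the nondecreasing function $\eta\mapsto E(W^*\mid\xi_y=\eta)$ rises by at least $a_mq(s)/2$ between $0$ and $s+2$. Consequently
$$\Gamma(y)\ge P(\xi_y\le0)\,P(\xi_y\ge s+2)\,\frac{a_m^2q(s)^2}4\ge C^{-1}a_m^2q(s)^2\exp(-s^2).\tag{15}$$
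In particular $\Gamma(y)>0$.

*A comparison of maxima.* We claim that
$$(W^\eta)^*\ge(W^0)^*\quad\text{for all }\eta\in\mathbb R.\tag{16}$$
The two functions agree off $Q_y$. On $Q_y$, equations (12), (9) and (10) bound $W^0$ by its largest value at a node of level at most $l(y)$. The value $W^0(y)=b(y)$ is an average of values at lower levels, and at all the other such nodes $W^0=W^\eta$. This proves (16).

*Two consequences of a maximum in $Q_z$.* Let $j=j(z)$ and $l=l(z)$. The derivative $\partial_zW^*$ lies in $[0,a_j]$, and it vanishes unless $W$ attains its maximum in $Q_z$. Suppose that it does so. Lemma 4 and (12) show that every $y'\ne o$ with $\mathcal P(y')\subset\mathcal P(z)$ satisfies
$$\kappa_l\,(W^*-b(y'))\le a_j|\xi_z|+\sum_{i>j}a_iR_i.\tag{17}$$

Taking $y'=y$ gives $W^*-b(y)\le a_mB_m/2$. By (16), $W^*\ge(W^0)^*-a_mB_m/2$. Hence
$$A\le a_mB_m.\tag{18}$$

Next take for $y'$ a twin $z'$ of $z$. Since $y\prec z'$, it is unobserved, and $W^*-b(z')\ge a_j\xi_{z'}$. So (17) implies the event
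$$\mathcal E=\Big\{\kappa_l\max_{z'}\xi_{z'}\le|\xi_z|+B_j\Big\}\in\mathcal G_y .$$
Let $N\ge h_l^{-1/2}$ be the number of twins and put $\rho=\sqrt{\log N}$. Normal tail estimates and (13) give
$$\begin{aligned}P(\mathcal E)&\le P\big(\max_{z'}\xi_{z'}\le\rho\big)+P(|\xi_z|\ge\kappa_l\rho/2)+P(B_j\ge\kappa_l\rho/2)\\&\le CN^{-\kappa_l^2/8}\le C\varepsilon_l^2 .\end{aligned}$$

*Conclusion.* Since $A$ is independent of $\mathcal G_y$, (18) yields
$$E(\partial_zW^*\mid\mathcal G_y)\le a_j1_{\mathcal E}\,q(B_m).$$
By (15), the square of the right side is at most $C\,\Gamma(y)1_{\mathcal E}\exp(B_m^2)$. The Cauchy–Schwarz inequality and (13) now give (14).

If $y=o$, then $D$ is empty and $\Gamma(o)=1$, because $\psi_o=1$. The argument with twins still gives $\partial_zW^*\le a_j1_{\mathcal E}$, which suffices. ■

THEOREM 7. *For every admissible $D$ and all data on $D$, the gain $G$ attains its maximum over $X$. Every maximizer is an available node, and $\max G=\max_{y\notin D}\Gamma(y)$.*

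*Proof.* Since $0<\Gamma(y)\le a_y^2$ and each rank contains finitely many nodes, $\Gamma$ attains its maximum $\Gamma^*$. If $y\notin D$ and $y\prec z$, the Poincaré and Jensen inequalities, (14) and (4) give
$$\Gamma(z)\le C\varepsilon_{l(z)}\Gamma(y)<\Gamma(y).$$
Thus $\Gamma^*$ is attained only at available nodes, and there $G=\Gamma$. It remains to show that $G(t)<\Gamma^*$ when $t$ is not an available node.

Call $u\notin D$ *active* if $\psi_u(t)>0$. If no node is active, then $G(t)=0$. If only $y$ is active, then $t=y$ by Lemma 3(b) and (12), and so $G(t)=\Gamma(y)<\Gamma^*$.

Otherwise let $y$ be the active node of lowest rank, and let $l$ be the level of the active node of next lowest rank. Every active $z\ne y$ satisfies $y\prec z$ and $l(z)\ge l$. By Lemma 3(a) and (12), one of them has
$$a_z\psi_z(t)\ge\tau:=a_{(d+1)(l+1)}/(2d+4).$$
Since $\operatorname{Var}W(t)\le\sum_ja_j^2\le2$, the correlation $\theta$ of $W(t)$ and $\xi_y$ satisfies $0\le\theta\le1-\tau^2/4$.

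Let $\Psi$ be the conditional expectation of $W^*$ given all the active coefficients, and let $\Psi_0=E(W^*\mid\xi_y)$. Apply the Poincaré inequality conditionally on $\xi_y$, then Jensen's inequality and (14). There are at most $d+1$ active nodes at each level, so
$$E(\Psi-\Psi_0)^2\le\sum_{z\ne y\ \text{active}}E\big[E(\partial_zW^*\mid\mathcal G_y)^2\big]\le C\,\Gamma(y)\sum_{i\ge l}\varepsilon_i .$$
Now
$$E(W^*\mid W(t))=E(\Psi_0\mid W(t))+E(\Psi-\Psi_0\mid W(t)).$$
Applying Gebelein's inequality to the first term gives
$$\sqrt{G(t)}\le\Big(1-\frac{\tau^2}4+\Big(C\sum_{i\ge l}\varepsilon_i\Big)^{1/2}\Big)\sqrt{\Gamma(y)} .$$
By (4), if $p$ is large enough in terms of $d$, the factor in parentheses is less than one for every $l$. ■

The parameter $p$ is now fixed. Expected improvement can be treated with Lemma 4 directly.

THEOREM 8. *For every nonempty admissible $D$ and all data on $D$, the function $\mathrm{EI}$ attains its maximum over $X$, and every maximizer is an available node.*

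*Proof.* Let $\mu=\Pi_Df$, so that $\mu^*=M$. For $a>0$ write $J(a,g)=E(a\xi-g)^+$, with $\xi$ standard normal. This function is positive, homogeneous of degree one, strictly increasing in $a$ and decreasing in $g$. For $y\notin D$ put
$$g_y=M-\mu(y)\ge0,\qquad\Gamma'(y)=J(a_y,g_y)\le a_y.$$
At available nodes $\mathrm{EI}=\Gamma'$.

Suppose that $y\notin D$ and $y\prec z$. Lemma 4, applied to $\mu$ at $x=z$, gives $g_z\ge\kappa_{l(z)}g_y$. By (3), $a_z<\kappa_{l(z)}a_y$. Thus $\Gamma'(z)<\Gamma'(y)$. So $\Gamma'$ attains its maximum, and does so only at available nodes.

Sites with fewer than two active nodes are handled as in Theorem 7. For any other $t$, let $y,z$ be the two active nodes of lowest rank, in that order, and put $\kappa=\kappa_{l(z)}$. The function $\psi_y$ vanishes on $D$. By the maximum principle, $\mu+g_y\psi_y$ therefore has maximum $M$. Apply Lemma 4 to this function and to $\psi_y$. The error terms vanish by (12), and we get
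$$M-\mu(t)\ge(\psi_y(t)+\kappa)g_y,\qquad\psi_y(t)+\kappa\le1.$$
By (3), the standard deviation of $W(t)$ is at most
$$a_y\psi_y(t)+\sum_{j\ge j(z)}a_j<(\psi_y(t)+\kappa)a_y.$$
Hence $\mathrm{EI}(t)<(\psi_y(t)+\kappa)\Gamma'(y)\le\Gamma'(y)$. ■

## 4. Consistency of Myopic Algorithms

We can now prove the main theorem. The observation that a neglected site retains a positive gain goes back to Calvin (1993). Lemma 5 supplies the bound on the posterior mean that this argument requires.

THEOREM 9. *Let the prior be (8) and let $f\in C(X)$. Apply to $f$ either the myopic algorithm or the expected improvement algorithm of Section 1. Then a maximizing site exists at every step, and for any way of breaking ties:*

(i) *the sites enumerate the nodes, and so are dense in $X$;*

(ii) *$\min_{i\le n}f(t_i)\le m_n\le\max_{i\le n}f(t_i)$ for all $n\ge1$, and $\|m_n-f\|\to0$;*

(iii) *the posterior expectation of $\|W-f\|^2$ tends to zero.*

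*In particular $P_n^f\Rightarrow\delta_{f^*}$, and the variance of $P_n^f$ tends to zero.*

*Proof.* The empty set and $\{o\}$ are admissible. By Theorems 7 and 8 and induction, every step is well defined and $D_n=\{t_1,\dots,t_n\}$ is an admissible set of $n$ distinct nodes. Thus $m_n=\Pi_{D_n}f$, and Lemma 5 gives the bounds in (ii).

The sites are distinct, so $j(t_n)\to\infty$. The value of the criterion at the chosen site is at most $a_{t_n}$, and therefore tends to zero.

Suppose that some node $y$ is never chosen. The first site is $o$, so $y\ne o$. For the myopic algorithm, the variable $A$ in Lemma 6 satisfies $A\le2\|f\|+B_0$ at every step after the first. With $s=(2\|f\|+1)/a_y$, (13) gives $q(s)\ge\frac12$. By (15), $\Gamma(y)$ is then bounded below by a positive number independent of $n$. For expected improvement, $\Gamma'(y)\ge J(a_y,2\|f\|)>0$ at every such step. In both cases the maximum of the criterion stays bounded away from zero, which is a contradiction.

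This proves (i), and Lemma 5 completes (ii). Once all nodes of rank at most $m$ have been observed, (11) gives $\|W-m_n\|\le a_mB_m$. Together with (13) and (ii), this proves (iii). The last assertions follow from $|W^*-f^*|\le\|W-f\|$. ■

Calvin's Example 1 shows, for a discrete prior, that dense observations can mislead. The same thing happens for (8), so Theorem 9 depends on the choices that the algorithms make.

EXAMPLE 1. List the nodes by rank, with the following exceptions. For a sparse sequence of ranks $j\ge3$, take a node $y$ of rank $j$ and a node $t$ with $1/j\le\psi_y(t)\le2/j$. Such a $t$ exists by continuity and the density of the nodes. Move $t$ forward so that it comes directly after the set $D$ of all nodes of rank below $j$. Take the next rank in the sequence larger than $j(t)$.

Given data equal to 0 on $D$ and to 1 at $t$, the posterior mean at $y$ is
$$\frac{a_j^2\psi_y(t)}{\sum_{u\notin D}a_u^2\psi_u(t)^2}\ge\frac{a_j^2/j}{4a_j^2/j^2+\sum_{i>j}a_i^2}\ge\frac j5 .$$
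Thus the linear maps $f\mapsto m_n$ have unbounded norms. By the uniform boundedness principle, after a change of sign if necessary, some $f\in C(X)$ has $\limsup m_n^*=\infty$.

The posterior expectation of $\|W-m_n\|^2$ still tends to zero, since by Jensen's inequality additional observations can only reduce it. Hence the variance of $P_n^f$ tends to zero while $P_n^f$ escapes to $+\infty$ along a subsequence. On this same $f$, the myopic algorithm visits exactly the same sites and converges to the correct answer. ■

## 5. Conclusions

Consistency of myopic Bayesian optimization for all continuous functions is not confined to one dimension. On every cube, and more generally on every compact polyhedron without isolated points, there is a Gaussian prior with full support for which it holds. One prior serves for both the variance criterion and expected improvement. Its interpolation operators are not uniformly bounded, but the algorithms only encounter operators of norm one.

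The result is an existence theorem. The scales in the construction are far too widely separated for practical use, and we have proved no rate of convergence. The proof requires exact observations and exact maximization of the criterion, and it does not allow an arbitrary initial design. It does not decide whether the myopic algorithm is consistent under the Brownian sheet or Lévy's Brownian field.
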